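# Exact Model Reconstruction Using Counterfactual Explanations: One Counterfactual per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A single closest counterfactual reveals a linear classifier. We determine the corresponding number for deep networks with sigmoid, tanh, SiLU or tanh-form GELU activations. Consider $L$ hidden layers of width $k$ on $d\ge k\ge 3$ features, so that there are $N=kL$ neurons. For almost every choice of weights, the closest counterfactuals of $N+L+2$ randomly drawn rejected instances determine every weight, up to the symmetries of the network. The instances may come from any density, and the reconstruction has fidelity one on the whole input space. Conversely, $N+L$ counterfactuals almost never suffice, even when the queries are adaptive and are answered on both sides of the decision boundary. The query complexity is thus known to within one query, and it is independent of the input dimension. We also treat arbitrary widths, and counterfactuals that lie on the boundary without being closest. The proofs use the Ax–Schanuel theorem to turn reconstruction into an algebraic problem in which neurons can be examined one at a time.

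## 1 Introduction

A counterfactual explanation tells a rejected applicant how to change their features in order to be accepted (Wachter et al., 2017). When the change is as small as possible, it also discloses a point of the decision boundary and the tangent hyperplane there. An institution that issues explanations therefore needs to know how many it can release before they give its model away.

Dissanayake and Dutta (2024) studied this question for random queries and *one-sided* counterfactuals, which are issued only on rejection. For a smooth convex boundary they obtain error $O(n^{-2/(d-1)})$ from $n$ counterfactuals. For ReLU networks they bound the probability of receiving a counterfactual in every grid cell that the boundary meets. In both analyses a counterfactual informs only its own neighborhood. The whole boundary must then be covered, at a cost exponential in $d$.

A network, however, uses the same weights everywhere, and each tangent hyperplane imposes $d$ equations on them. This suggests that a few counterfactuals could determine the model exactly. Counting equations does not prove it. A quadratic classifier $f$ has about $d^2/2$ parameters, yet even $d$ counterfactuals cannot identify it: they lie on some hyperplane $\ell=0$, and $f-t\ell^2$ gives the same answers for every $t>0$. One must show that the equations are independent, and then exclude distant and degenerate solutions. We do this for smooth networks of any depth. Our contributions are as follows.

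**Exact reconstruction:** For almost every network with $N$ neurons in $L$ hidden layers of non-increasing width, $N+L+2$ random one-sided counterfactuals determine the weights (Theorem 3.1). Locally closest counterfactuals are enough. The theorem also gives an explicit bound for arbitrary widths.

**A matching lower bound:** At constant width $k\le d$, every attack needs $N+L+1$ queries (Theorem 3.2). Adaptivity and two-sided access together save at most one query.

**Counterfactuals that are not closest:** For a network with $p$ parameters, $p$ random boundary points determine the weights, and $p-2$ do not (Theorem 3.10). Reconstruction is also stable under small errors (Corollary 3.11).

These are results on query complexity. We do not give a polynomial-time algorithm for solving the equations.

***Related Works:*** Aïvodji et al. (2020) and Wang et al. (2022) train surrogate models on counterfactuals and evaluate them empirically. Exact reconstruction from counterfactuals is known for linear models (Yadav et al., 2023; Otto et al., 2026) and, with adaptive region-constrained queries, for tree models (Khouna et al., 2025). We know of no earlier optimal bound for deep networks.

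Under other forms of access, Milli et al. (2019) recover one-hidden-layer ReLU networks with independent weight vectors from a near-linear number of adaptive gradient queries. Chen et al. (2021) learn arbitrary one-hidden-layer networks from value queries. Carlini et al. (2025) attack deep ReLU networks through adaptive label queries, under assumptions examined by Ito et al. (2025).

Fefferman (1994) and Vlačić and Bölcskei (2021) identify deep tanh networks from their entire input–output map. For analytic families, $2p+1$ generic evaluations distinguish all distinguishable parameters (Sontag, 2002). Grohs and Trödler (2026b) and Sarangi et al. (2026) study identification of networks from finitely many evaluations. Our observer sees only one level set, and uses far fewer than $p$ samples.

Several ideas in the proofs are borrowed. Proving tangency conditions independent by moving points into special position is the method of polynomial interpolation theory (Alexander and Hirschowitz, 1995). That one further generic measurement turns local into global uniqueness is familiar from algebraic compressed sensing (Breiding et al., 2023). Comparing poles of networks goes back to Fefferman, and our use of derivations follows Ax (1971).

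## 2 Preliminaries

**Notations:** Fix $L\ge1$ and widths $k_0=d,k_1,\dots,k_L$, all at least $3$, and put $k_{L+1}=1$. The network computes
$$a^0=x,\qquad z^l=W^la^{l-1}+b^l,\qquad a^l=\sigma(z^l)\quad(1\le l\le L),\qquad f_\theta(x)=c\cdot a^L+b .$$
It accepts $x\in\mathbb R^d$ when $f_\theta(x)\ge0$, and its decision boundary is $\partial\mathbb M_\theta=\{f_\theta=0\}$. The vector $\theta\in\mathbb R^p$ lists all weights and biases, and $N=k_1+\dots+k_L$. We regard the output as the single neuron of layer $L+1$. A neuron $j$ has preactivation $z_j$, activation $a_j$, incoming weights $W_j=(W_{ji})_i$ and bias $b_j$.

With $g(y)=1/(1+e^{-y})$, the activation is
$$\sigma(z)=z^\rho\,g(P(z)),\qquad \rho\in\{0,1\},\quad P\text{ an odd real polynomial with }P'>0 .$$
This includes the sigmoid, SiLU, and the tanh form of GELU, for which $P$ is cubic. It includes $z\,g(\beta z)$ for every $\beta>0$, which tends uniformly to ReLU as $\beta\to\infty$. Networks with $\tanh z=2g(2z)-1$ are covered by a linear change of parameters.

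**Definition 2.1 (Equivalent Parameters).** Two parameter vectors are *equivalent* if they differ by permutations within hidden layers, a positive rescaling of $(c,b)$, and, when $\rho=0$, sign flips of neurons using $\sigma(-z)=1-\sigma(z)$.

Equivalent parameters define the same classifier.

**Definition 2.2 (Locally Closest Counterfactual).** For a rejected instance $x$, a *locally closest counterfactual* is a local minimizer $w$ of $\|w-x\|_2$ subject to $f_\theta(w)\ge0$.

**Problem Setting:** The attacker knows the architecture and observes pairs $(x_i,w_i)$ of rejected instances and their counterfactuals. Call $\tilde\theta$ *consistent* with the observations if, for every $i$,
$$f_{\tilde\theta}(w_i)=0\qquad\text{and}\qquad \nabla f_{\tilde\theta}(w_i)\text{ is a positive multiple of }w_i-x_i. \tag{1}$$
By first-order optimality, the target is consistent whenever its gradient does not vanish on its boundary. This holds for almost every $\theta$ (Lemma 3.7). The attack returns any consistent $\tilde\theta$. "Almost every" refers to Lebesgue measure, or to surface measure on a manifold.

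**Background on Functional Transcendence:** We use the following case of the Ax–Schanuel theorem.

**Theorem 2.3 (Ax, 1971, Theorem 3).** *Let $y_1,\dots,y_n$ be real-analytic functions on a connected open subset of a Euclidean space. Suppose that no nontrivial rational linear combination of them is constant, and let $\varrho$ be the generic rank of their Jacobian. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\varrho .$$

## 3 Main Results

We first state the query bounds, then the three lemmas behind them, and finally relax the requirement that counterfactuals be closest.

### 3.1 Deep networks and closest counterfactuals

Define
$$r_l=\min(k_0,\dots,k_l),\qquad m_l=\left\lceil\frac{k_{l-1}-1}{r_{l-1}-1}\right\rceil,\qquad n_0=k_1+\sum_{l=2}^{L+1}m_l\,(k_l+1).$$
If $d\ge k_1\ge\dots\ge k_L$, then every $m_l$ equals $1$ and $n_0=N+L+1$.

**Theorem 3.1.** *Let $n=n_0+1$. For almost every $\theta$, the following holds for almost every tuple $(x_1,\dots,x_n)$ of rejected instances. For any choice of locally closest counterfactuals $w_i$, every consistent $\tilde\theta\in\mathbb R^p$ is equivalent to $\theta$.*

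Thus the attack succeeds with probability one when the instances have a joint density, however small its support. No genericity is required of the surrogate. The proof is in Appendix A.4.

For the lower bound we strengthen the attacker. It may query any points adaptively, accepted or rejected. It receives the label and the nearest point of $\partial\mathbb M_\theta$, with ties broken lexicographically.

**Theorem 3.2.** *Let $r=\min(d,k_1)$ and suppose that*
$$n<\frac{p-k_1(d-r)-1}{r}.$$
*Fix an attack that makes $n$ such queries. Every measurable set of parameters on which the target is nonconstant and the attack recovers its labels almost everywhere has measure zero.*

The proof is in Appendix A.5. It extends to randomized attacks by conditioning on their random choices.

**Corollary 3.3 (Constant Width).** *Let $k_1=\dots=k_L=k$, and let $n^*$ be the least number of queries that suffices to reconstruct almost every nonconstant target exactly. If $k\le d$, then*
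$$N+L+1\le n^*\le N+L+2 .$$
*If $k>d$, then $(p-1)/d\le n^*\le3(p-1)/d$. These bounds hold both for random one-sided queries and for adaptive two-sided queries.*

For $k\le d$, the fraction in Theorem 3.2 equals $L(k+1)+1$. For $k>d$, it equals $k+\frac kd\sum_{l=2}^{L+1}(k_l+1)$, and $m_l\le 5k/(2d)$.

As an example, ten hidden layers of width $100$ on $1000$ features have $191{,}101$ parameters. They are determined by $1012$ counterfactuals, and not by $1010$.

**Remark 3.4 (Bounded Features).** Suppose counterfactuals are restricted to $[0,1]^d$. Each one that lies in the interior of the cube is locally closest in $\mathbb R^d$, so it counts towards Theorem 3.1.

**Remark 3.5 (ReLU).** Theorem 3.1 is false for ReLU itself, whatever the value of $n$. If the queries have bounded support, a neuron can be inactive on a ball containing all queries and answers while shaping the boundary farther away. This persists under small changes of the weights.

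### 3.2 What a piece of the decision boundary reveals

A *piece* of the boundary is a nonempty connected open subset of it that is an analytic graph over $d-1$ of the coordinates. Write $y_j=P(z_j)$ for each hidden neuron.

**Definition 3.6 (Generic Parameters).** We call $\theta$ *generic* if:

- **(G1)** its entries are algebraically independent over $\mathbb Q$;
- **(G2)** $\nabla f_\theta$ does not vanish on $\partial\mathbb M_\theta$;
- **(G3)** no nontrivial rational linear combination of the $y_j$ is constant on a piece.

The input and all hidden activations form a point $(x,a)\in\mathbb R^{d+N}$. For $x$ on the boundary, this point lies in the hyperplane
$$Y=\{(x,a):c\cdot a^L+b=0\}.$$
These points fill only $d-1$ dimensions. Nevertheless, no polynomial distinguishes them from all of $Y$.

**Lemma 3.7.** *Almost every $\theta$ is generic. Let $\theta$ be generic, let $B$ be a piece, and let $K$ be the field generated over $\mathbb R$ by the coordinates of $(x,a)$, viewed as functions on $B$.*

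*(a) Every polynomial in $(x,a)$ that vanishes on $B$ is a multiple of $c\cdot a^L+b$.*

*(b) If $y$ is analytic on $B$, and both $y$ and $e^y$ are algebraic over $K$, then $y$ is a constant plus a rational linear combination of the $y_j$.*

Independence of the equations (1) is an algebraic condition on $(x,a)$. By part (a), we may test it at activation values that no input produces. In particular, we may set every neuron of a layer to zero except one. The network then behaves like a linear classifier on the preceding layer. This is the source of the count of one counterfactual per neuron.

For $\Delta\in\mathbb R^p$, let $\dot f$ be the derivative of $f_\theta$ in the parameter direction $\Delta$. Let $\Delta^\circ$ be the direction that rescales $(c,b)$. The perturbation $\Delta$ preserves the tangent hyperplane at a boundary point, to first order, when
$$\dot f=0\qquad\text{and}\qquad\nabla\dot f\wedge\nabla f=0 \tag{2}$$
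at that point. Here $v\wedge v'=0$ means that $v$ and $v'$ are linearly dependent.

**Lemma 3.8.** *Let $\theta$ be generic. For almost every $n_0$-tuple of boundary points, only multiples of $\Delta^\circ$ satisfy (2) at all of them. For almost every $(p-1)$-tuple, only multiples of $\Delta^\circ$ satisfy $\dot f=0$ at all of them.*

The last lemma rules out distant solutions.

**Lemma 3.9.** *If the boundaries of two generic networks share a piece, then their parameters are equivalent, possibly after negating the output layer of one.*

The three lemmas are proved in Appendices A.1–A.3.

### 3.3 Beyond closest counterfactuals

The clamping strategy of Dissanayake and Dutta (2024) is motivated by making the surrogate boundary pass through the counterfactuals, without using their directions. In its idealized form, this also recovers the model exactly.

**Theorem 3.10.** *For almost every $\theta$ and almost every $p$-tuple of boundary points $w_i$, the following holds. Suppose that $f_{\tilde\theta}(w_i)=0$ and $\nabla f_{\tilde\theta}(w_i)\ne0$ for all $i$, and that some instance is rejected by both networks. Then $\tilde\theta$ is equivalent to $\theta$. The conclusion fails for almost every $(p-2)$-tuple.*

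At width $k=d$, a closest counterfactual is therefore worth about $d$ boundary points.

For approximate data, write $\nu_\theta=\nabla f_\theta/\|\nabla f_\theta\|$.

**Corollary 3.11 (Stability).** *For almost every $\theta$ and queries as in Theorem 3.1, any choice of the $w_i$, and every $R>0$, there are $C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $\hat w_i,\hat\nu_i$ be within $\delta$ of $w_i,\nu_\theta(w_i)$. Suppose that $\|\tilde\theta\|\le R$, $\|\tilde c\|=1$, and for all $i$*
$$\|\nabla f_{\tilde\theta}(\hat w_i)\|\ge1/R,\qquad |f_{\tilde\theta}(\hat w_i)|\le\delta,\qquad\|\nu_{\tilde\theta}(\hat w_i)-\hat\nu_i\|\le\delta .$$
*Then $\tilde\theta$ is within $C\delta$ of a parameter vector equivalent to $\theta$.*

Both statements are proved in Appendix A.4.

## 4 Conclusion

For smooth deep networks of constant width at most $d$, the number of neurons governs how many closest counterfactuals determine the model. Denying explanations to accepted applicants, or preventing chosen queries, raises this number by at most one.

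**Limitations and Future Work:** We assume a known architecture. The theorems hold outside a null set of weights, so they apply after any random perturbation with a density, but they do not certify a given weight vector. The constants in Corollary 3.11 depend on the instance and may be very large; see Grohs and Trödler (2026a) for obstacles to learning tanh networks at finite precision. The precision and running time needed to solve (1) remain open, as does the one-query gap in Corollary 3.3.

**Broader Impact:** Applicants who pool their explanations can hold enough information to determine a model without making any unusual query. A provider should not rely on query monitoring or one-sided access alone to keep a model confidential.

## A Proof of Theoretical Results

We repeatedly use the fact that a nonzero analytic function on a connected manifold vanishes only on a null set. Under (G2), the boundary is a countable union of pieces.

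### A.1 Proof of Lemma 3.7

**Genericity.** Condition (G1) excludes countably many null sets.

The set $\{(\theta,x):f_\theta(x)=0\}$ is a connected analytic manifold, parametrized by $x$ and all parameters except $b$. Its projection to $\theta$ is singular exactly where $\nabla f_\theta(x)=0$. Sard's theorem gives (G2) for almost every $\theta$.

For (G3), fix $q\in\mathbb Q^N\setminus\{0\}$ and let $\varphi=\sum_jq_jy_j$. We claim that $\nabla f\wedge\nabla\varphi$ is not identically zero on this manifold.

Take a neuron $j$ of greatest depth with $q_j\ne0$, and choose hidden parameters and $x$ with $\nabla z_j\ne0$. Multiplying $(W_j,b_j)$ by $t$ changes only one term of $\nabla\varphi$. That term becomes $q_jtP'(tz_j)\nabla z_j$, which is unbounded in $t$. So $\nabla\varphi$ is not identically zero.

Also, the Jacobian of $a^L$ has rank at least two for some hidden parameters and input: use identity blocks as weights, and biases at which $\sigma'\ne0$. By analyticity, the two properties hold together somewhere. There we can choose $c$ so that $\nabla f\notin\mathbb R\nabla\varphi$, proving the claim.

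By Fubini's theorem, for almost every $\theta$ we have $\nabla f\wedge\nabla\varphi\ne0$ almost everywhere on the boundary. Then $\varphi$ is constant on no piece. There are countably many $q$, so (G3) follows.

**Parts (a) and (b).** Put $u_j=g(y_j)=a_j/z_j^\rho$. Then $y_j$ and $e^{y_j}=u_j/(1-u_j)$ belong to $K$. By (G3) and Theorem 2.3, they generate a subfield $K_1$ of transcendence degree at least $N+\varrho$, where $\varrho$ is the rank of the differentials $dy_j$ on $B$.

Every function algebraic over $K_1$ has its differential in the span of the $dy_j$. Choose $d-1-\varrho$ coordinates of $x$ whose differentials are independent modulo this span. They are algebraically independent over $K_1$. Hence
$$\operatorname{trdeg}_{\mathbb R}K\ge N+d-1=\dim Y .$$
The polynomials vanishing on $B$ form a prime ideal containing $c\cdot a^L+b$. The inequality shows that this ideal has height one, which proves (a) and gives $\operatorname{trdeg}_{\mathbb R}K=N+d-1$.

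If (b) failed, the same argument with $y$ added to the $y_j$ would give $\operatorname{trdeg}_{\mathbb R}K(y,e^y)\ge N+d$. This is impossible for an algebraic extension of $K$. ∎

Every $c_j$ is nonzero by (G1). Hence, on $B$, the coordinates of $(x,a)$ become algebraically independent when any one coordinate of $a^L$ is omitted.

### A.2 Proof of Lemma 3.8

A property holds at a *typical* point of an affine space if it holds outside a proper algebraic subset.

**Step 1: The conditions as rational functions on $Y$.** With $a=\sigma(z)$ and $u=a/z^\rho$, we have
$$\sigma'(z)=S(z,a):=\rho u+z^\rho P'(z)u(1-u).$$
Applying $\partial_z+P'(z)u(1-u)\partial_u$ to this polynomial in $(z,u)$ gives $\sigma''(z)=T(z,a)$. Both $S$ and $T$ are divisible by $u$. Let $\kappa=T/S$, with this factor cancelled. The leading terms of $S$ and $T$ in $u$ are $-z^\rho P'u^2$ and $2z^\rho P'^2u^3$. The following facts are immediate from these formulas.

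- **(F1)** For fixed $z\ne0$, $S$ has degree two in $a$, $\kappa$ is nonconstant in $a$, and $S-\kappa a$ is not identically zero.
- **(F2)** For fixed $a\notin\{0,1\}$, $|S(z,a)|$ stays bounded away from zero as $|z|\to\infty$.
- **(F3)** $\kappa(z,0)=P'(z)+O(1/|z|)$ as $|z|\to\infty$.

Now treat $(x,a)$ as a free point of $Y$, and set $z^l=W^la^{l-1}+b^l$. We consider only points at which all hidden $z_j$ are nonzero. Write $s_j,t_j,\kappa_j$ for $S,T,\kappa$ at $(z_j,a_j)$. Starting from $\dot x=0$ and $\nabla x=I$, define derivatives by the chain rule:
$$\nabla z^l=W^l\nabla a^{l-1},\qquad \dot z^l=\dot W^la^{l-1}+\dot b^l+W^l\dot a^{l-1},\qquad\nabla\dot z^l=\dot W^l\nabla a^{l-1}+W^l\nabla\dot a^{l-1},$$
$$\nabla a_j=s_j\nabla z_j,\qquad\dot a_j=s_j\dot z_j,\qquad\nabla\dot a_j=s_j\nabla\dot z_j+t_j\dot z_j\nabla z_j .$$
Then (2) is a linear system in $\Delta$ whose coefficients are rational functions on $Y$. At points coming from the boundary it is the original system. A neuron with $a_j=0$ has $s_j=t_j=0$ and contributes nothing to later layers.

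The direction $\Delta^\circ$ always solves (2). Since $b\ne0$, we may subtract a multiple of it and assume $\dot b=0$. We will construct $n_0$ points of $Y$ at which (2) then forces $\Delta=0$. Write $\varepsilon_{ji}=\dot W_{ji}/W_{ji}$, and write $\varepsilon_i=\dot c_i/c_i$ for the output weights.

**Step 2: Isolating a neuron.** A point *isolates* a hidden neuron $j$ in layer $l$ if $a^l$ is supported on $j$, each later hidden layer is supported on one neuron, and all these neurons have nonzero slope $s$. Every point isolates the output neuron. At an isolating point, the recursion gives
$$\nabla f=\omega\nabla z_j,\qquad\nabla\dot f\in\omega\nabla\dot z_j+\mathbb R\nabla z_j,$$
where $\omega\ne0$ is the product of slopes and weights along the surviving path. So (2) implies
$$\nabla\dot z_j\wedge\nabla z_j=0. \tag{3}$$

Call $(x,a^1,\dots,a^{l-1})$ the *base* of the point. If layer $L$ is supported on neuron $i$, membership in $Y$ forces $a_i=a_i^*:=-b/c_i$. This value is neither $0$ nor $1$, by (G1).

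Suppose $l<L$. By (F1) and (F2), any base with nonzero preactivations through layer $l$ extends to an isolating point. Fix the base and typical values of the later surviving activations, and let $a_j\to\infty$. Then $|s_j|$ grows quadratically in $a_j$, the next slope stays away from zero, and the remaining slopes are fixed. Apart from $s_j\dot z_j$, the terms entering the next $\dot z$ grow at most linearly in $a_j$. Hence the linear functional $\dot f/\omega$ converges to $\dot z_j$, while (3) does not change. Injectivity of a linear system is an open condition. We may therefore replace $\dot f=0$ by its limit
$$\dot z_j=0\qquad(l<L). \tag{4}$$

Suppose $l=L$. The base extends to an isolating point provided $S(z_j,a_j^*)\ne0$, and $\dot f=0$ reads
$$S(z_j,a_j^*)\,\dot z_j+a_j^*\varepsilon_j=0\qquad(l=L). \tag{5}$$

**Step 3: Allocating the points.** For $1\le l\le L+1$, cover layer $l-1$ by $m_l$ *blocks* of size $r_{l-1}$. All blocks contain the first unit of that layer, which we call $1$.

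For each neuron $j$ of layer $l$ and each block $I$, take one point that isolates $j$ and has $a^{l-1}$ supported on $I$. If $l\ge2$ and $j$ is the first neuron of its layer, take two such points. This makes $n_0$ points in total.

All points assigned to a hidden neuron $j$ will have $z_j$ equal to a common *level* $z_j^*$. The points assigned to the output are chosen first, and then the levels, as described in Step 5. The levels will be large. The remaining bases are chosen last, as described in Step 4.

Let $H_l$ be the following statement: $\Delta$ vanishes on the layers before $l$, and $\dot W_i=\alpha_iW_i$ for each neuron $i$ of layer $l$ and some scalars $\alpha_i$. Under $H_l$, at every point,
$$\dot z_i=\alpha_iz_i+\beta_i,\qquad\nabla\dot z_i=\alpha_i\nabla z_i,\qquad\text{where }\beta_i=\dot b_i-\alpha_ib_i .$$
If also $l<L$, then (4) gives $\dot z_i=\alpha_i(z_i-z_i^*)$. Condition (3) in the first layer proves $H_1$.

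For a block $I$ of a hidden layer $l-1$, the vectors $\nabla z_i$, $i\in I$, are typically independent. Indeed, by (F1) the slopes in earlier layers range over a Zariski-dense set. Setting $|I|$ slopes in each such layer to one and the others to zero turns a maximal minor into a product of minors of the weight matrices. This product is nonzero by (G1).

Assume $H_{l-1}$. At a base supported on $I$, we have
$$\nabla z_j=\sum_{i\in I}W_{ji}s_i\nabla z_i,\qquad\nabla\dot z_j=\sum_{i\in I}W_{ji}s_i(\varepsilon_{ji}+\alpha_i+\kappa_i\dot z_i)\nabla z_i .$$
At a typical base, (3) therefore says that for some scalar $\lambda$,
$$\varepsilon_{ji}+\alpha_i+\kappa_i\dot z_i=\lambda\qquad(i\in I). \tag{6}$$
Moreover,
$$\dot z_j=\sum_{i\in I}W_{ji}(\varepsilon_{ji}a_i+s_i\dot z_i)+\dot b_j. \tag{7}$$

**Step 4: $H_{l-1}$ implies $H_l$, for $2\le l\le L$.** Fix a block $I$, and let $j$ be the first neuron of layer $l$. Its two bases range over the affine space on which $a^{l-1}$ is supported on $I$ and $z_j=z_j^*$. By (4) or (5), $\dot z_j$ has the same value at both.

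Consider this equality together with (6) at both bases, substituting $\dot z_i=\alpha_i(z_i-z_i^*)$. This is a linear system in $(\varepsilon_{ji},\alpha_i)_{i\in I}$ and $\lambda^{(1)},\lambda^{(2)}$. It always has the line of solutions
$$\alpha_i=0,\qquad\varepsilon_{ji}=\lambda^{(1)}=\lambda^{(2)} .$$
We claim that typically it has no others. Its coefficients are rational in the pair of bases, so it suffices to check one pair at which they are regular.

At both bases take $a_i=0$ for $i\in I\setminus\{1\}$. Then $a_1=A:=(z_j^*-b_j)/W_{j1}$, and $A\notin\{0,1\}$ for large $z_j^*$. Choose the earlier coordinates of the two bases to be a typical pair.

By (7), the quantity $\alpha_1S(z_1,A)(z_1-z_1^*)$ is equal at the two bases. The factor multiplying $\alpha_1$ is nonconstant in $z_1$ by (F2), so $\alpha_1=0$. Equation (6) for $i=1$ now gives $\lambda^{(1)}=\lambda^{(2)}$. For $i\ne1$, it then says that $\alpha_i\kappa(z_i,0)(z_i-z_i^*)$ is equal at the two bases. By (F3), $\alpha_i=0$. This proves the claim.

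Choose all bases typically. The blocks cover layer $l-1$, so all its $\alpha_i$ and $\beta_i$ vanish, and $\Delta$ vanishes on that layer. For any neuron $j$ of layer $l$, (6) now says that $\varepsilon_{ji}$ is constant on each block. Since the blocks share an element, $\dot W_j$ is a multiple of $W_j$. This is $H_l$.

**Step 5: The last hidden layer and the output.** We now have $H_L$. Fix a block $I$ of layer $L$. Choose its two output points to agree in all earlier layers and in $a_1$, and to be typical otherwise. Since $|I|\ge3$, (F1) gives
$$\kappa_i^{(1)}\ne\kappa_i^{(2)}\quad(i\in I\setminus\{1\}),\qquad s_1\ne\kappa_1a_1 .$$
Below, $z_i$ and $\dot z_i$ denote the values common to these two points. At the points assigned to neuron $i$, the perturbation of its preactivation is $\dot z_i+\alpha_i(z_i^*-z_i)$. So (5) becomes
$$\alpha_i=-\eta_i\varepsilon_i-\frac{\dot z_i}{z_i^*-z_i},\qquad\text{where }\eta_i=\frac{a_i^*}{S(z_i^*,a_i^*)(z_i^*-z_i)}. \tag{8}$$
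By (F2), $\eta_i$ is a nonzero rational function of $z_i^*$ that tends to zero at infinity. In particular, it is nonconstant.

Equation (6) for $i=1$ shows that both points have the same $\lambda$. For $i\ne1$, subtracting the two copies of (6) gives $\dot z_i=0$. Then (6) and (8) give $\varepsilon_i=\lambda/(1-\eta_i)$. Subtracting the two equations $\dot f=0$, using (7), yields
$$\lambda\sum_{i\in I\setminus\{1\}}\frac{c_i\,(a_i^{(1)}-a_i^{(2)})}{1-\eta_i}=0 .$$
The summands are nonconstant functions of separate levels. We can thus choose arbitrarily large levels for which the sum is nonzero for every block. Then $\lambda=0$, so $\varepsilon_i=\alpha_i=\beta_i=0$ for $i\ne1$.

For $i=1$ there remain (8) and
$$\varepsilon_1+\alpha_1+\kappa_1\dot z_1=0,\qquad a_1\varepsilon_1+s_1\dot z_1=0 .$$
After eliminating $\alpha_1$, the determinant of this system tends to $s_1-\kappa_1a_1\ne0$ as $z_1^*\to\infty$. For large levels, these unknowns vanish too. Hence $\Delta=0$.

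**Step 6: Returning to the boundary.** We have shown that some $(p-1)\times(p-1)$ minor of the combined system is a nonzero rational function on $Y^{n_0}$. Let $B_1,\dots,B_{n_0}$ be any pieces. Applying Lemma 3.7(a) to its numerator, one factor at a time, shows that the minor is not identically zero on $B_1\times\dots\times B_{n_0}$. It is analytic there, so it is nonzero almost everywhere. This proves the first assertion.

If $\dot f$ vanishes on a piece, then (2) holds throughout that piece, so $\Delta\in\mathbb R\Delta^\circ$. Given any $p-1$ pieces, we can therefore choose one point from each in turn so that each equation $\dot f=0$ lowers the dimension of the solution space. Analyticity of the resulting minor proves the second assertion. ∎

### A.3 Proof of Lemma 3.9

Let $B$ be the common piece, and mark the quantities of the second network with a tilde. Functions are restricted to $B$ unless we say otherwise.

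**Step 1: The fields $K$ and $\tilde K$ are algebraic over each other.** Let $D_1,\dots,D_{d-1}$ be the partial derivatives in the graph coordinates of $B$. After renumbering, $D_h=\partial_h-(\partial_hf/\partial_df)\partial_d$, and the same formula holds with $\tilde f$. By Step 1 of A.2, each $D_h$ preserves both $K$ and $\tilde K$.

Suppose that $F=K\tilde K$ is not algebraic over $\tilde K$. Then the $F$-vector space $\mathcal D$ of derivations of $F$ that vanish on $\tilde K$ is nonzero. It is closed under the commutators $\partial\mapsto[D_h,\partial]$. For $\partial\in\mathcal D$, define
$$\gamma_j(\partial)=e^{-y_j}\,\partial(e^{y_j})-\partial y_j .$$
With $\chi_j=z_j^\rho u_j(1-u_j)$, we have
$$\partial x=0,\qquad\partial z^l=W^l\partial a^{l-1},\qquad\partial a_j=s_j\,\partial z_j+\gamma_j\chi_j. \tag{9}$$
So the linear map $\gamma:\mathcal D\to F^N$ is injective.

From $D_he^{y_j}=e^{y_j}D_hy_j$ one computes $\gamma([D_h,\partial])=D_h\gamma(\partial)$. Take a nonzero vector of minimal support in the image of $\gamma$, scaled to have an entry equal to one. Its derivatives lie in the image and have smaller support, so they vanish. Thus some $\partial\in\mathcal D$ has $\gamma(\partial)\in\mathbb R^N\setminus\{0\}$.

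With these constants, the recursion (9) defines analytic functions $\dot z,\dot a,\dot f$ on all of $\mathbb R^d$. On $B$ we have $\dot f=\partial f=0$, because $f$ is the zero element of $K$. Hence $\nabla\dot f\wedge\nabla f=0$ on $B$. By Lemma 3.7(a), this holds as a rational identity on $Y$. In this identity, $\nabla\chi_j=\chi_j'\nabla z_j$, where
$$\chi_j'=u_j(1-u_j)\big(\rho+z_j^\rho P'(z_j)(1-2u_j)\big).$$
Both $\chi_j$ and $\chi_j'$ vanish at $a_j=0$, so the derivation of (3) still applies.

Let $l$ be the first layer on which $\gamma$ is nonzero. Support this layer on a block $I$ containing a nonzero entry of $\gamma$, and isolate a neuron $j$ of layer $l+1$. Then
$$\nabla\dot z_j=\sum_{i\in I}W_{ji}\gamma_i\chi_i'\nabla z_i .$$
At typical such points, (3) says that $\gamma_i\chi_i'/s_i$ is the same for all $i\in I$. But $\chi_i'/s_i$ is a cubic divided by a quadratic in $a_i$, so it is nonconstant, and any two of the $a_i$ vary independently. Therefore $\gamma$ vanishes on $I$, a contradiction. Exchanging the networks completes Step 1.

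Lemma 3.7(b) now gives a rational matrix $Q$ such that
$$\tilde y=Qy+\text{const}. \tag{10}$$
A relation of the same form holds with the networks exchanged.

**Step 2: Setting up an induction on layers.** We make the hidden layers equal one at a time, using permutations and the permitted sign flips. These operations preserve genericity. Suppose that the layers before $l$ agree, and put $K_0=\mathbb R(x,a^1,\dots,a^{l-1})$ and $k=k_l$.

Each $y_i$ in layer $h$ is a polynomial in $a^{h-1}$, and the coordinates of $x,a^1,\dots,a^{L-1}$ are algebraically independent. For $j$ in layer $l$, $\tilde y_j$ is a polynomial in $a^{l-1}$. The contribution of any other layer to its expression (10) must be constant, so its coefficients vanish by (G3). Thus
$$\tilde y_j=q_j\cdot y^l+\mu_j,\qquad q_j\in\mathbb Q^k,\quad\mu_j\in\mathbb R .$$
The $q_j$ are linearly independent, by (G3) for $\tilde\theta$.

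Let $M$ be a common denominator of their entries, and put $v_i=e^{y_i/M}$ for $i$ in layer $l$. The activations of both networks in layer $l$ lie in $K_0(v)$. Steps 3 and 4 show that, after a permutation,
$$\tilde y_j=\pm y_j\qquad\text{for all }j\text{ in layer }l. \tag{11}$$

**Step 3: Proof of (11) when $l<L$.** Take a neuron $h$ of layer $l+1$. By (10), $\tilde y_h$ is a polynomial in $x,a^1,\dots,a^{L-1}$. It is algebraic over $K_0(a^l)$, so it involves no later activations. We thus have two expressions for $\tilde y_h$ in $K_0(v)$. They agree as rational functions, because the $v_i$ are algebraically independent over $K_0$.

Give the generators of $K_0$ typical real values, and substitute $v_i=e^{\zeta_i/M}$. We obtain an identity of meromorphic functions of $\zeta\in\mathbb C^k$:
$$P\Big(\tilde b_h+\sum_jC_j\,g(q_j\cdot\zeta+\mu_j)\Big)=\text{a polynomial in }g(\zeta_1),\dots,g(\zeta_k),$$
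with all $C_j\ne0$. No two $q_j$ are parallel, so the left side has a pole along every hyperplane $q_j\cdot\zeta+\mu_j\in\pi\mathrm i(2\mathbb Z+1)$. The right side has poles only along the hyperplanes $\zeta_i\in\pi\mathrm i(2\mathbb Z+1)$.

After a permutation, $q_j$ is therefore $\tau_j$ times the $j$th coordinate vector, with $\mu_j=0$ and $1/\tau_j$ an odd integer. Exchanging the networks shows that $\tau_j$ is an integer too. This proves (11).

**Step 4: Proof of (11) when $l=L$.** Now $K_0(v)$ has transcendence degree $k-1$ over $K_0$, and any $k-1$ of the $v_i$ are independent. Their relations in the Laurent ring $K_0[v^{\pm1}]$ are thus generated by one irreducible element $G$. Its Newton polytope has positive width in every coordinate.

Write $E_j=e^{y_j}=v_j^M$. The relation $f=0$ gives
$$0=f\prod_j(1+E_j)=\sum_{J\subseteq\{1,\dots,k\}}\Big(b+\sum_{j\in J}c_jz_j^\rho\Big)\prod_{j\in J}E_j .$$
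All coefficients are nonzero in $K_0$ by (G1), so this relation has a cube as its Newton polytope. In the same way, $\tilde f=0$ gives a relation whose Newton polytope is the parallelotope spanned by the $Mq_j$.

The element $G$ divides both relations, so its Newton polytope is a Minkowski summand of both. Every edge of a summand is parallel to an edge of the sum. Hence each edge of the Newton polytope of $G$ is parallel both to a coordinate axis and to some $q_j$. All $k$ axes occur, because the polytope has positive width in every coordinate. After a permutation, we obtain $\tilde y_j=\tau_jy_j+\mu_j$ with $\tau_j\ne0$.

Put
$$h_j=c_jz_j^\rho g'(y_j),\qquad\tilde h_j=\tau_j\tilde c_j\tilde z_j^\rho g'(\tilde y_j).$$
Both are nonzero elements of $K_0(v_j)$. For $i\ne j$, use all the $v$'s except $v_j$ as a transcendence basis over $K_0$, and apply the derivation $M^{-1}v_i\,\partial/\partial v_i$ to $f=0$ and $\tilde f=0$. This gives
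$$h_i+\psi h_j=0,\qquad\tilde h_i+\psi\tilde h_j=0,$$
with the same factor $\psi$. So $\tilde h_i/h_i=\tilde h_j/h_j$.

Since $k\ge3$, the elements $v_i$ and $v_j$ are independent over $K_0$, and the common ratio lies in $K_0$. It follows that $g'(\tau_jy+\mu_j)/g'(y)$ is constant as a function of $y\in\mathbb R$. Comparing decay at infinity gives $|\tau_j|=1$, and comparing the locations of the maxima gives $\mu_j=0$. This proves (11).

**Step 5: Signs.** As $P$ is odd and injective, (11) gives $\tilde z_j=\pm z_j$. The coordinates of $a^{l-1}$ are independent, so $(\tilde W_j,\tilde b_j)=\pm(W_j,b_j)$. If $\rho=0$, sign flips make the layers equal.

Let $\rho=1$, and suppose that the set $J$ of neurons with a minus sign is nonempty. Since $\sigma(-z)=\sigma(z)-z$, we have $\tilde a_j=a_j+\tilde z_j$ for $j\in J$. For a neuron $h$ of layer $l+1$, this gives
$$\tilde z_h=\tilde W_h\cdot a^l+U\cdot a^{l-1}+\text{const},\qquad U=\sum_{j\in J}\tilde W_{hj}\tilde W_j .$$
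By (G1), $U$ is not a rational linear combination of the rows of $\tilde W^l$. In particular, $U\ne0$.

If $l=L$, Lemma 3.7(a) makes $\tilde z_h=\tilde f$ a multiple of $c\cdot a^L+b$, which contradicts $U\ne0$.

If $l<L$, the right side of (10) has no monomial that mixes $a^l$ and $a^{l-1}$. The polynomial $P(\tilde z_h)$ has such a monomial unless $P$ is linear. If $P$ is linear, comparing coefficients of $a^{l-1}$ makes $U$ a rational combination of the rows $W_j=\pm\tilde W_j$, again a contradiction.

So $J$ is empty, and the induction is complete. With all hidden layers equal, Lemma 3.7(a) shows that $(\tilde c,\tilde b)$ is a nonzero multiple of $(c,b)$. ∎

### A.4 Proof of Theorem 3.1, Theorem 3.10 and Corollary 3.11

**Theorem 3.1.** Let
$$\mathcal M_n=\{(\theta,w_1,\dots,w_n):f_\theta(w_i)=0\text{ and }\nabla f_\theta(w_i)\ne0\text{ for all }i\}.$$
This is a manifold of dimension $p+n(d-1)$. Its projections to $\theta$ and to $\mathcal M_{n-1}$ are submersions, so Fubini's theorem applies to them. On $\mathcal M_{n_0}$ define
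$$\Phi(\theta,w)=\big((w_i)_i,\ (\nu_\theta(w_i))_i,\ \|c\|\big).$$

A tangent vector killed by $d\Phi$ fixes every $w_i$, satisfies (2) at each of them, and fixes $\|c\|$. Let $\mathcal E$ be the set where $\theta$ is not generic or $d\Phi$ is not injective. By Lemmas 3.7 and 3.8, $\mathcal E$ is null.

Put $m=\dim\mathcal M_{n_0}$. Since $\Phi$ is locally Lipschitz, $\Phi(\mathcal E)$ has $m$-dimensional Hausdorff measure zero. Near each point outside $\mathcal E$, the map $\Phi$ is an embedding. Hence $\Phi^{-1}(\Phi(\mathcal E))$ is null as well.

Take $(\theta,w)$ outside this last set. Its entire fiber under $\Phi$ avoids $\mathcal E$. So every $\tilde\theta$ in the fiber is generic and isolated, and the fiber is countable.

Suppose such a $\tilde\theta$ is not equivalent to $\theta$, even after negating its output. By Lemma 3.9, $f_{\tilde\theta}$ vanishes identically on no piece of $\partial\mathbb M_\theta$. It is therefore nonzero at almost every further boundary point $w_{n_0+1}$. Almost every such point excludes all these countably many candidates at once.

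A parameter vector with the same boundary points and unit normals as $\theta$ lies in the fiber after a positive rescaling. Negating the output reverses the normals. Thus, for almost every point of $\mathcal M_{n_0+1}$, the boundary points and unit normals determine $\theta$ up to equivalence. Fubini's theorem is applicable here because the exceptional set $\mathcal N$ is a projection of a Borel set, and so is measurable. Enlarge $\mathcal N$ by the null set lying over $\mathcal E$.

It remains to pass from boundary points to queries. With $n=n_0+1$, consider
$$\mathcal M_n\times\mathbb R^n\to\mathbb R^p\times(\mathbb R^d)^n,\qquad(\theta,w,\lambda)\mapsto\big(\theta,\ (w_i-\lambda_i\nabla f_\theta(w_i))_i\big).$$
This is a smooth map between manifolds of equal dimension, so the image of $\mathcal N\times\mathbb R^n$ is null. If $\theta$ satisfies (G2) and $(\theta,x)$ is outside this image, then every choice of locally closest counterfactuals gives a point outside $\mathcal N$. Since (1) prescribes the boundary points and their unit normals, the theorem follows. ∎

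**Theorem 3.10.** Repeat the fiber argument on $\mathcal M_{p-1}$ with $\Phi(\theta,w)=(w,\|c\|)$, using the second assertion of Lemma 3.8. One further point determines $\theta$ up to equivalence and negation of the output. The commonly rejected instance excludes negation.

At almost every $(p-2)$-tuple, the same lemma shows that the equations $f_{\tilde\theta}(w_i)=0$ have independent differentials at $\theta$. Their solutions near $\theta$ form a surface, whereas an equivalence class is a finite union of rays. ∎

**Corollary 3.11.** Normalize $\|c\|=1$. On the compact set where $\|\tilde\theta\|\le R$ and $\|\nabla f_{\tilde\theta}(w_i)\|\ge1/(2R)$ for all $i$, consider the residual
$$\Psi(\tilde\theta)=\big((f_{\tilde\theta}(w_i))_i,\ (\nu_{\tilde\theta}(w_i)-\nu_\theta(w_i))_i,\ \|\tilde c\|-1\big).$$
By Theorem 3.1, its zeros are among the finitely many normalized vectors equivalent to $\theta$. Its differential is injective at $\theta$ because the data avoid $\mathcal N$, and at the other zeros by symmetry. By compactness, $\|\Psi(\tilde\theta)\|$ is at least a positive constant times the distance from $\tilde\theta$ to these vectors. For small $\delta$, the hypotheses place $\tilde\theta$ in the compact set and give $\|\Psi(\tilde\theta)\|=O(\delta)$. ∎

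### A.5 Proof of Theorem 3.2

The real exponential field is o-minimal (Wilkie, 1996). Consequently, for a map definable in it, the domain splits into finitely many definable $C^1$ manifolds on each of which the map is $C^1$ of constant rank (van den Dries and Miller, 1996). The answer to a fixed query is a definable function of $\theta$. When the boundary is empty, we take the answer to be the label alone.

Fix an $r$-dimensional subspace $V\subseteq\mathbb R^d$, and consider networks whose first weight matrix has row space $V$. Such a network depends only on the orthogonal projection of its input to $V$. The boundary point nearest to $x$ therefore lies in $x+V$. So the answer to a fixed query has rank at most $r$ as a function of these parameters.

*Claim.* Let $X$ be a definable $C^1$ manifold of such parameters with $\dim X>nr$. Suppose that the transcript of an $n$-query attack is countable-to-one on a measurable set $\mathcal G\subseteq X$. Then $\mathcal G$ is null in $X$.

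We use induction on $n$. If $n=0$, then $\mathcal G$ is countable and $\dim X>0$. Otherwise the first query is fixed. Outside a null set, $X$ is a finite union of open subsets on which its answer is $C^1$ of constant rank at most $r$. The level sets there are definable manifolds of dimension greater than $(n-1)r$. On each of them, the rest of the attack is a fixed attack with $n-1$ queries. By induction, $\mathcal G$ is null in every level set. The constant rank theorem and Fubini's theorem prove the claim.

Now let $X$ consist of all parameters with row space $V$ and a fixed positive value of $\|c\|$. Then
$$\dim X=p-k_1(d-r)-1>nr .$$
Suppose that the attack succeeds on two generic nonconstant targets in $X$ with the same transcript. Their labels agree almost everywhere, so their boundaries coincide by (G2). By Lemma 3.9, each transcript therefore belongs to only finitely many such targets.

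The claim shows that the given set of successful targets, restricted to generic parameters, is null in $X$ whenever its intersection with $X$ is measurable. The manifolds $X$ are the fibers of the submersion $\theta\mapsto(V,\|c\|)$, which is defined on an open set of full measure. Since almost every $\theta$ is generic, Fubini's theorem completes the proof. ∎
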